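# Computational Lower Bounds for Optimal Neighborhood Kernel Clustering with Adaptive Local Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Optimal neighborhood multiple kernel clustering with adaptive local kernels (ON-ALK) aligns only similar samples and learns a kernel close to the given ones. For a single kernel, either idea alone leads to a problem that one eigendecomposition solves exactly. We show that their combination is computationally hard. First, we construct two-cluster instances with one normalized kernel on which the alternating algorithm, run without early stopping and rounded by signs, passes through every labeling of a marked set of samples. With $n$ samples it visits $2^{\Omega(\sqrt n)}$ partitions when the trade-off $\rho$ is exponentially large, and $n^{\Omega(\log n/\log\log n)}$ partitions for every fixed $\rho\ge4$. Each local kernel in these instances omits only one sample. Second, the relaxed objective is NP-hard to minimize for two clusters and every fixed $\rho\ge4$. Third, for one kernel and $k$ clusters, the first eigendecomposition is within $2kw^2/\rho$ of the optimal value, where $w$ is the largest fraction of samples in a neighborhood. When $k$ is part of the input, improving this guarantee by more than an absolute constant factor is NP-hard.

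**Index Terms**—Multiple kernel clustering, local kernel alignment, alternating optimization, lower bounds.

## 1 Introduction

Kernel $k$-means is usually solved through its spectral relaxation, which replaces a search over partitions by an eigenvalue problem. Many multiple kernel clustering (MKC) methods keep this relaxation and add further variables to it. Local kernel alignment [2] compares each sample only with its neighbors. Optimal neighborhood kernel clustering [3] lets the kernel move away from the combinations of base kernels. The ON-ALK algorithm of Liu et al. [1] joins the two ideas and selects the neighbors by a similarity threshold.

The optimization guarantee given in [1] is that the objective decreases monotonically, at a cost of $\mathcal O(n^3)$ per iteration. In most of the reported experiments, fewer than twenty iterations suffice. One may therefore hope for two improvements: *a polynomial bound on the number of iterations needed for the clustering to settle*, and *an efficient algorithm that solves the relaxed problem accurately*. Later work has developed other localized models [4] and the statistical theory of MKC [5], but we know of no answer to either question.

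We show that the first improvement is impossible, and that the second is impossible unless P = NP. All our instances have a single kernel, so the difficulty does not come from learning kernel weights. It comes from the interaction of the two ingredients. Our contributions are the following.

- We embed quartic optimization on a sphere into ON-ALK with two clusters and threshold zero. The kernel has unit diagonal, and every neighborhood omits exactly one sample.
- We prove that the iteration, without early stopping and with sign rounding, can visit $2^{\Omega(\sqrt n)}$ partitions if $\rho$ or the scale of the kernel is exponentially large. With unit diagonal and any fixed $\rho\ge4$, it can visit $n^{\Omega(\log n/\log\log n)}$ partitions. The latter setting includes parameter values recommended in [1].
- We prove NP-hardness for two clusters and fixed $\rho\ge4$. For one kernel and an unrestricted number of clusters, we show that the best additive error achievable in polynomial time is $\Theta(kw^2/\rho)$, unless P = NP. The first iteration already achieves it.

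Section 2 recalls the model and the closest earlier results. Section 3 develops the construction, which Sections 4 and 5 apply to convergence and approximation. Sections 6 and 7 discuss limitations and conclude.

## 2 Related Work

We write $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$, $\odot$ for the entrywise product, $\mathrm{Diag}(X)$ for the diagonal part of $X$, and $[X]_+$ for the projection onto the positive semi-definite cone. Squares of vectors are entrywise. A kernel is *normalized* if its diagonal entries equal one.

### 2.1 The ON-ALK algorithm

Let $K\succeq0$ be an $n\times n$ kernel matrix. For a threshold $\zeta$, the neighborhood of sample $i$ is $\Omega^{(i)}=\{j:K_{ij}\ge\zeta\}$. Put

$$W_{jj'}=\tfrac1n\,\big|\{i: j,j'\in\Omega^{(i)}\}\big|,\qquad w=\max_jW_{jj}\le1 .$$

Since $W\succeq0$, the Schur product theorem gives

$$0\preceq X\preceq cI\ \Longrightarrow\ 0\preceq W\odot X\preceq cwI. \tag{1}$$

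With one kernel, the weight regularizer in [1, Eq. (18)] is constant. The remaining objective is

$$E(P,J)=\langle J,W\odot(I-P)\rangle+\frac\rho2\|J-K\|_F^2, \tag{2}$$

where $J\succeq0$ and $P=HH^\top$ is an orthogonal projector of rank $k$. Let $E(P)=\min_JE(P,J)$ and $E^*=\min_PE(P)$. Taking identical base kernels extends all our lower bounds to any number of kernels.

The algorithm starts from $J_0=K$. For $t\ge1$, it lets $P_t$ project onto $k$ leading eigenvectors of $W\odot J_{t-1}$, and then updates $J$. Exact minimization of Eq. (2) gives

$$J_t=[K-\rho^{-1}W\odot(I-P_t)]_+ . \tag{3}$$

The update printed in [1, Eq. (22)] is instead

$$J_t=[K-\rho^{-1}G(I-P_t)G]_+,\qquad G=\mathrm{Diag}(W). \tag{4}$$

These differ in general, and our convergence bound covers both. If $K\succeq(w/\rho)I$, neither projection is active, and

$$E(P)=\langle W\odot K,I-P\rangle-\frac1{2\rho}\|W\odot(I-P)\|_F^2 . \tag{5}$$

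### 2.2 The two ingredients in isolation

**Proposition 1.** *If $J$ is fixed to $K$, or if every neighborhood contains all samples, then $P_1$ is globally optimal.*

*Proof.* The first case is the definition of $P_1$. In the second, $W=\mathbf{11}^\top$. Order eigenvalues decreasingly. The Ky Fan and Hoffman–Wielandt inequalities give

$$E(P,J)\ge\sum_{i>k}\lambda_i(J)+\frac\rho2\sum_i(\lambda_i(J)-\lambda_i(K))^2 .$$

The right side is attained by $P_1$ together with the matrix having the eigenvalues of $J$ and the ordered eigenvectors of $K$. ∎

### 2.3 Lower bounds for related problems

Lloyd's method can take $2^{\Omega(\sqrt n)}$ iterations [6], and even $2^{\Omega(n)}$ [7]. Those examples use discrete reassignments among a growing number of clusters, and do not apply to a spectral relaxation. The closest idea to ours is Nesterov's Chebyshev–Rosenbrock function, a quartic with an exponentially long valley [8]. We use a circular variant of it. The main work is to realize this valley with thresholded neighborhoods, and to exclude fixed points along it when $\rho$ is constant.

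Quadratic optimization over projectors is NP-hard [9], [10], as are the $2\to4$ norm [11] and the decomposition of a matrix into low-rank and diagonal parts [12]. These results do not directly cover Eq. (2), where $K$ determines both the linear and the quadratic term. Our two-cluster reduction uses the Motzkin–Straus theorem [13] in the standard way. Our Max-Cut reduction borrows second-order perturbation from hardness proofs for the Hubbard model [14].

## 3 The Proposed Construction

We first represent a quartic form by a set of vectors, and then turn these vectors into a kernel.

### 3.1 From quartic forms to frames

A *frame* is a list $b_1,\dots,b_N\in\mathbb R^D$ with $\sum_jb_jb_j^\top=I$. We identify it with the matrix $B$ whose rows are $b_j^\top$. Its *quartic form* is $F(x)=\sum_j\langle b_j,x\rangle^4$. The next statement perturbs a classical isometric embedding of $\ell_2$ into $\ell_4$ (see [15]).

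**Proposition 2.** *Let $D\ge2$ and $Q(x)=\sum_{l=1}^M\sum_{i=1}^Dc_{li}\langle e_{li},x\rangle^4$, where each $(e_{li})_i$ is an orthonormal basis and $|c_{li}|\le1$. There is a frame of $N=\mathcal O(MD^2)$ vectors with*

$$F(x)=\gamma\Big(\|x\|^4+\frac{Q(x)}{6M}\Big),\qquad\gamma\ge1/N .$$

*It contains a positive multiple of each $e_{li}$ with squared length at least $1/N$.*

*Proof.* There is an efficiently constructible multiset $\mathcal S\subset\{\pm1\}^D$ of size $\mathcal O(D^2)$ whose coordinates are uniform and four-wise independent [16]. For each $l$, take the vectors $|\mathcal S|^{-1/4}\sum_is_ie_{li}$ with $s\in\mathcal S$. The squares of their inner products with $x$ sum to $|\mathcal S|^{1/2}\|x\|^2$. The fourth powers sum to $3\|x\|^4-2\sum_i\langle e_{li},x\rangle^4$.

For each $l,i$, add $\alpha e_{li}$ and $\alpha'e_{li}$, where $\alpha\ge\alpha'\ge0$ satisfy

$$\alpha^2+\alpha'^2=\sqrt3,\qquad\alpha^4+\alpha'^4=2+c_{li}/2 .$$

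Such numbers exist because $2+c_{li}/2\in[3/2,3]$. The two total sums are now $M(|\mathcal S|^{1/2}+\sqrt3)\|x\|^2$ and $3M\|x\|^4+Q(x)/2$. Rescaling gives a frame with $N=M(|\mathcal S|+2D)$ and $\gamma=3/[M(|\mathcal S|^{1/2}+\sqrt3)^2]\ge1/N$. The last claim follows from $\alpha^2\ge\sqrt3/2$. ∎

### 3.2 From frames to kernels

Fix $k=2$, $\zeta=0$ and $\rho\ge4$. Given a frame with $N\ge72$, a unit vector $x_*$ and $\delta\in[0,1]$, put

$$L=B(I+\delta x_*x_*^\top)B^\top,\qquad\text{so that }0\preceq L\preceq2I .$$

There are $n=4N$ samples, indexed by $(j,\sigma,\omega)\in[N]\times\{\pm1\}^2$. Let $\Pi$ be the permutation matrix that flips $\sigma$. Define

$$K=\tfrac14\mathbf{11}^\top+\tfrac34I-\tfrac13\Pi+\tfrac1{48}T,\qquad
T_{(j,\sigma,\omega),(j',\sigma',\omega')}=\sigma\sigma'L_{jj'}-\mathbb 1_{j=j'}\,\omega\omega'L_{jj}. \tag{6}$$

The diagonal entries of $K$ equal one. The entries selected by $\Pi$ are at most $-1/12$, and all others are at least $1/6$. Hence each neighborhood omits exactly one sample. The matrix $W$ has diagonal entries $w=(n-1)/n$ and off-diagonal entries $w_0=(n-2)/n$.

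For $\chi\in\{1,\sigma,\omega,\sigma\omega\}$, the map $f\mapsto(f_j\chi/2)_{j,\sigma,\omega}$ embeds $\mathbb R^N$ isometrically in $\mathbb R^n$. We call its image *sector $\chi$*. The four sectors are orthogonal, and $12K$ acts on them, in this order, as

$$5I+12N\bar u\bar u^\top,\qquad13I+L,\qquad5I-\mathrm{Diag}(L),\qquad13I, \tag{7}$$

where $\bar u$ is the constant unit vector. In particular $K\succeq I/4$, so the projections in Eq. (3) and (4) are inactive. We write $\hat Bx$ for the copy of $Bx$ in sector $\sigma$.

### 3.3 Alternate optimization on the constructed kernel

Let $V=W\odot W$ under Eq. (3), and $V=w^2W$ under Eq. (4). In both cases, $W\odot J_t=W\odot K-\rho^{-1}V\odot(I-P_t)$. Up to a positive factor and a multiple of $I$, this matrix is

$$12K+\tau P_t+4a\,\mathrm{Diag}(P_t),\qquad\tau=\frac{12V_{12}}{w_0\rho},\quad a=\frac{3(V_{11}-V_{12})}{w_0\rho}. \tag{8}$$

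Substituting $w$ and $w_0$ gives

$$\frac1{2N\rho}\le a\le\frac2{N\rho}\le\frac1{144},\qquad a\le\tau\le3. \tag{9}$$

Define the potential

$$\Phi(P)=\langle12K,P\rangle+2a\sum_iP_{ii}^2-\Big(19+12N+\frac{6a}n\Big).$$

For the value of $a$ belonging to Eq. (3), expanding Eq. (5) shows that

$$E(P)=E_0-\frac{w_0}{12}\Phi(P), \tag{10}$$

where $E_0$ is an explicit function of $n$ and $\rho$.

**Proposition 3.** *Let $\delta>0$. Under either update, the first eigenvector $u_t$ defining $P_t$ lies in sector $1$, and the second eigenvector $h_t$ lies in sector $\sigma$. Up to signs, $u_1=\bar u$ and $h_1=\hat Bx_*$. Moreover,*

$$\Phi(P_{t+1})-\Phi(P_t)\ge\frac\tau2\|P_{t+1}-P_t\|_F^2 .$$

*Proof.* Since $W\odot K=w_0K+I/n$, the claim for $t=1$ follows from Eq. (7). If it holds at time $t$, the matrix in Eq. (8) preserves each sector. Its last term acts on each sector as the diagonal matrix with entries $a(u_t^2+h_t^2)$, where $u_t,h_t$ are read in $\mathbb R^N$.

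Sector $1$ has one eigenvalue above $12N$ and all others below $9$. The largest eigenvalue of sector $\sigma$ lies in $[14,19]$. The other two sectors have all eigenvalues below $14$. This proves the claim at time $t+1$.

Finally, convexity of $\Phi$ and the choice of $P_{t+1}$ give

$$\Phi(P_{t+1})-\Phi(P_t)\ge\langle12K+4a\,\mathrm{Diag}(P_t),P_{t+1}-P_t\rangle\ge\tau\langle P_t,P_t-P_{t+1}\rangle,$$

and the last inner product equals $\|P_{t+1}-P_t\|_F^2/2$. ∎

Next we compare $\Phi$ with $F$. For any rank-two projector $P$, choose an orthonormal basis $u,h$ of its range with $h\perp\bar u$ and $\langle u,\bar u\rangle\ge0$. Let $x$ be a unit vector maximizing $\langle h,\hat Bx\rangle$, and put

$$\Delta^2=\|u-\bar u\|^2+\|h-\hat Bx\|^2 .$$

**Proposition 4.** *Every rank-two projector satisfies*

$$\Phi(P)\le\frac a2(1+144a)F(x)+\delta-\frac{\Delta^2}4 .$$

*For every unit $x$, the projector onto $\mathrm{span}(\bar u,\hat Bx)$ satisfies $\Phi\ge aF(x)/2$.*

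*Proof.* For $\delta=0$, the matrix $12K$ has eigenvalue $5+12N$ on $\bar u$, eigenvalue $14$ on the range of $\hat B$, and eigenvalues at most $13$ elsewhere. By Eq. (7), a positive $\delta$ increases $\langle12K,P\rangle$ by at most $\delta$. Thus

$$\langle12K,P\rangle-19-12N\le\delta-(1-\langle u,\bar u\rangle^2)-(1-\langle h,\hat Bx\rangle^2)\le\delta-\Delta^2/2 .$$

In $\mathbb R^n$ we have $\sum_iP_{ii}^2=3/n+\|h^2+u^2-\bar u^2\|^2$ and $\|(\hat Bx)^2\|^2=F(x)/4$. Since $\|f^2-g^2\|\le2\|f-g\|$ for unit vectors,

$$\Phi(P)\le\delta-\Delta^2/2+2a\big(\sqrt{F(x)}/2+3\Delta\big)^2 .$$

The first claim follows from $18a\le1/8$ and $6a\sqrt F\Delta\le\Delta^2/8+72a^2F$. In the second claim, direct evaluation gives $\Phi=aF(x)/2+\delta\langle x,x_*\rangle^2$. ∎

## 4 Convergence Bound

For two clusters, we label each sample by the sign of its entry in $h_t$. In our instances the rows of $H$ are symmetric under reflection of the second coordinate. This split, with zero entries divided symmetrically, is therefore also a fixed point of Lloyd's method on those rows. We orient the eigenvectors by $h_1=\hat Bx_*$, $\langle h_{t+1},h_t\rangle\ge0$ and $\langle u_t,\bar u\rangle\ge0$.

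**Theorem 1.** *Let $d$ be sufficiently large, $k=2$, $\zeta=0$ and $\rho\ge4$. There is a normalized positive definite kernel with $d-2$ marked samples such that, under either Eq. (3) or Eq. (4), the iterates $h_1,h_2,\dots$ give all $2^{d-2}$ sign patterns to the marked samples. Every neighborhood omits exactly one sample. The number of samples can be taken to be*

*(a) $n=\mathcal O(d^2)$ if $\rho\ge4^d$;*

*(b) $n=\exp(\mathcal O(\sqrt{d\log d}))$ for any $\rho\ge4$.*

The iteration thus visits at least $2^{d-3}$ partitions. This is $2^{\Omega(\sqrt n)}$ in case (a) and $n^{\Omega(\log n/\log\log n)}$ in case (b). At $\zeta=0$, replacing $(K,\rho)$ by $(cK,\rho/c)$ with $c>0$ leaves every $P_t$ unchanged. Hence (a) also holds for every $\rho>0$ if the diagonal of the kernel is $4^d/\rho$ instead of one.

Below, asymptotic notation refers to $d\to\infty$ and is uniform in $\rho$ and in all indices.

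### 4.1 The instance

Write $x=(z_0,\dots,z_d)\in\mathbb C^{d+1}=\mathbb R^D$, and define

$$q(x)=\sum_{\ell=0}^{d-1}\Big(|z_{\ell+1}\bar z_\ell-z_\ell^2|^2+(|z_{\ell+1}|^2-|z_\ell|^2)^2\Big). \tag{11}$$

This form is invariant under the rotations $R_\theta:z_\ell\mapsto e^{\mathrm i3^\ell\theta}z_\ell$. On its zero set the coordinates behave like gears, each turning three times as fast as the previous one.

Each summand of Eq. (11) is the same quartic form in four real variables. It is therefore a fixed linear combination of at most $35$ fourth powers of linear forms. Summands with the same parity of $\ell$ use disjoint variables, so these linear forms can be placed in $70$ orthonormal bases. Add the standard basis with zero coefficients. Proposition 2, applied to a constant multiple of $-q$, gives a *base frame* of $N_0=\mathcal O(d^2)$ vectors. Its quartic form is proportional to $\|x\|^4-\kappa q(x)$, where $\kappa>0$ is an absolute constant.

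We next make higher powers invariant as well. In case (a), put $r=2$ and $p=1$. In case (b), put $r=\lceil2\sqrt{d/\ln d}\,\rceil$ and consider the nonzero sums of at most $2r$ numbers $\pm3^\ell$ with $0\le\ell\le d$. There are at most $(2d+3)^{2r}$ of them, each with at most $3d$ prime factors. By Chebyshev's bound on the number of primes, some prime $p\in[d^r,d^{3r}]$ divides none of them.

Replace every vector $b$ of the base frame by the $p$ vectors $p^{-1/2}R_{2\pi i/p}b$, $0\le i<p$. Call the resulting frame $B^\circ$. Its quartic form is

$$F^\circ(x)=\gamma(\|x\|^4-\kappa q(x)),\qquad0<\gamma\le1,$$

and

$$\sum_{b\in B^\circ}\langle b,R_\theta x\rangle^{2i}\ \text{ does not depend on }\theta\quad\text{for }1\le i\le r. \tag{12}$$

In case (a), this follows from the invariance of $q$. In case (b), averaging over the $p$ rotations removes every nonzero frequency of this trigonometric polynomial.

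Finally, we break the symmetry in the slowest coordinate. The frame $B^\circ$ contains a vector $b_*$ with $\langle b_*,x\rangle=c_*\,\mathrm{Re}\,z_0$ and $c_*^2\ge1/(pN_0)$. Put $\eta=d^{-5}$, and replace $b_*$ by $\sqrt{1-\eta}\,b_*$ and $\sqrt\eta\,b_*$. The result is a frame $B$ of $N=pN_0+1$ vectors. Since $\langle b_*,x\rangle^4\le F^\circ(x)\le\gamma$ on the unit sphere, we have there

$$\gamma(1-\kappa q-2\eta)\le F\le\gamma(1-\kappa q). \tag{13}$$

The kernel is given by Eq. (6), with

$$x_*=R_{\pi/4}(1,\dots,1)/\sqrt{d+1},\qquad\delta=\gamma(2N\rho)^{-r}\le\gamma a^r .$$

Its size $n=4N$ is as stated in the theorem.

### 4.2 Proof of Theorem 1

Let $x_t$ and $\Delta_t$ be the quantities of Proposition 4 for the basis $u_t,h_t$.

i) **The iterates stay in the valley and take small steps.** In both cases $146a\le\eta$ for large $d$. Since $q(x_*)=0$, Propositions 3 and 4 and Eq. (13) give

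$$\frac{a\gamma}2(1-2\eta)\le\Phi(P_1)\le\Phi(P_t)\le\frac{a\gamma}2\big(1+\eta-\kappa q(x_t)\big)-\frac{\Delta_t^2}4 .$$

Together with Eq. (9) and Proposition 3, this yields

$$\kappa q(x_t)\le3\eta,\qquad\Delta_t^2\le\frac{3\eta}N,\qquad\sum_t\|P_{t+1}-P_t\|_F^2\le3\eta. \tag{14}$$

The first bound shows that the coordinates of $x_t$ satisfy

$$|z_\ell|^2=\frac{1+o(1)}d,\qquad\frac{z_{\ell+1}\bar z_\ell}{z_\ell^2}=1+o(1).$$

Orthogonality of the sectors gives $\|h_{t+1}-h_t\|\le\|P_{t+1}-P_t\|_F$, and likewise for $u_t$. Hence $\|x_{t+1}-x_t\|=\mathcal O(d^{-5/2})$.

We can therefore choose real arguments $\theta_\ell(t)$ of the coordinates of $x_t$ which start at $3^\ell\pi/4$ and change by $o(1)$ per step. The difference $\theta_{\ell+1}-3\theta_\ell$ starts at zero, changes by $o(1)$ per step, and is always within $o(1)$ of $2\pi\mathbb Z$. So it remains $o(1)$ for all $t$. Put $\varphi_t=3^{-d}\theta_d(t)$. Summing a geometric series gives

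$$\theta_\ell(t)=3^\ell\varphi_t+o(1),\qquad|\varphi_{t+1}-\varphi_t|=o(3^{-d}). \tag{15}$$

ii) **The slowest coordinate must turn.** We claim that $\theta_0(t)$ leaves $[\pi/8,3\pi/8]$. Suppose that it does not. Take a limit point $(u,h,x)$ of $(u_t,h_t,x_t)$, with $u,h$ read in $\mathbb R^N$. The steps tend to zero by Eq. (14), so $u$ and $h$ are eigenvectors of the limiting matrix in Eq. (8). Put

$$v=a(u^2+h^2),\qquad y=(I+\delta x_*x_*^\top)B^\top h .$$

Then $Lh=By$ and $y=x+o(d^{-1/2})$. After the terms proportional to $u$ and $h$ are absorbed into the eigenvalues, the eigenvector equations read

$$(\lambda'-v_j)u_j=c',\qquad(\lambda-v_j)h_j=\langle b_j,y\rangle, \tag{16}$$

where $c'=12\sqrt N\langle\bar u,u\rangle$. Taking inner products with $u$ and $h$ shows that

$$\lambda'\ge12N\langle\bar u,u\rangle^2\ge\max(1,|c'|),\qquad\lambda=1+o(1)\in[1/2,2].$$

By Eq. (16), $v_j$ is a fixed point of the map

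$$\xi\mapsto\frac{ac'^2}{(\lambda'-\xi)^2}+\frac s{(\lambda-\xi)^2} \tag{17}$$

at $s=a\langle b_j,y\rangle^2\le4a$. For complex $|s|\le1/256$, this map sends the disk $|\xi|\le1/8$ into the disk of radius $2a+1/36<1/8$. Its derivative there has modulus at most $3a+4/27<1/2$. It therefore has a unique fixed point $\xi(s)$ in the disk, which is holomorphic in $s$ as a uniform limit of iterates.

Put $\psi(s)=1/(\lambda-\xi(s))$, so that $|\psi|\le3$. For real $s\ge0$, both $\xi(s)$ and the derivative of the map in Eq. (17) are nonnegative. Implicit differentiation gives $\xi'\ge(\lambda-\xi)^{-2}$, and hence

$$\psi'(s)\ge1/16\qquad(0\le s<1/256). \tag{18}$$

Since $0\le v_j\le2a$, uniqueness implies $h_j=\psi(a\langle b_j,y\rangle^2)\langle b_j,y\rangle$, with the same function $\psi$ for all $j$.

Let $\Gamma$ be the derivative of $R_\theta$ at $\theta=0$. It is skew-symmetric and has norm $3^d$. Define

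$$f(b)=\psi(a\langle b,y\rangle^2)\,\langle b,y\rangle\,\langle b,\Gamma y\rangle .$$

We compare the sums of $f$ over $B$ and $B^\circ$. For the first, skew-symmetry and $\|y\|\le2$ give

$$\Big|\sum_{b\in B}f(b)\Big|=|\langle B^\top h,\Gamma y\rangle|=|\langle B^\top h-y,\Gamma y\rangle|\le2\delta\,3^d. \tag{19}$$

For the second, expand $\psi$ at zero. The terms of degree below $r$ contribute nothing, as one sees by differentiating Eq. (12) in $\theta$. By Cauchy's estimate, the remainder is at most $6(1024a)^r$ for $|s|\le4a$ and large $d$. The Cauchy–Schwarz inequality and the frame property then give

$$\Big|\sum_{b\in B^\circ}f(b)\Big|\le6(1024a)^r\|y\|\,\|\Gamma y\|\le24\cdot3^d(1024a)^r. \tag{20}$$

The two frames differ only in the splitting of $b_*$. At $s=a\langle b_*,y\rangle^2$, Eq. (18) gives

$$\psi(s)-(1-\eta)\psi((1-\eta)s)-\eta\psi(\eta s)\ge\eta s/16 .$$

The two sums therefore differ by at least

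$$\frac{a\eta c_*^4}{16}\,|\mathrm{Re}\,y_0|^3\,|\mathrm{Im}\,y_0|=\Omega\Big(\frac a{d^7N^2}\Big), \tag{21}$$

where the last step uses the assumption on $\theta_0$. Since $\delta\le a^r$, Eq. (19)–(21) imply

$$d^7N^2\,3^d(1024a)^{r-1}=\Omega(1).$$

In case (a), the left side is at most $d^{\mathcal O(1)}(3/4)^d$. In case (b), we have $a\le1/(2N)$ and $N\ge d^r$, so it is at most

$$d^7\,3^d\,512^r\,d^{-r(r-3)}=\exp\big((\ln3-4+o(1))d\big).$$

Both bounds tend to zero. This contradiction proves the claim.

iii) **All labelings occur.** By the claim and Eq. (15), the sequence $\varphi_t$ crosses an interval $\mathcal I$ of length $1/4$ in steps of size $o(3^{-d})$.

Fix signs $\epsilon_3,\dots,\epsilon_d$. Each of the arcs $\{\vartheta:\pm\sin\vartheta\ge1/2\}$ has length $2\pi/3$, so tripling maps it onto the whole circle. Working backwards from $\ell=d$, choose angles $\vartheta_\ell$ with

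$$\epsilon_\ell\sin\vartheta_\ell\ge1/2,\qquad3\vartheta_\ell\equiv\vartheta_{\ell+1}\pmod{2\pi}.$$

Since $27/4>2\pi$, some $\varphi\in\mathcal I$ satisfies $27\varphi\equiv\vartheta_3$. Some iterate has $|\varphi_t-\varphi|=o(3^{-d})$. At that time, Eq. (15) gives

$$\epsilon_\ell\,\mathrm{Im}\,z_\ell\ge0.4/\sqrt d\qquad(3\le\ell\le d).$$

For each such $\ell$, the frame contains a vector $b_j$ with $\langle b_j,x\rangle=c\,\mathrm{Im}\,z_\ell$ and $c\ge N^{-1/2}$. Mark the sample $(j,1,1)$. By Eq. (14), the $j$-th coordinate of $h_t$ differs from $c\,\mathrm{Im}\,z_\ell$ by at most $\sqrt{3\eta/N}=o(c/\sqrt d)$. Its sign is therefore $\epsilon_\ell$. ∎

## 5 Approximation Bound

We now turn to arbitrary algorithms. The lower bounds concern estimating $E^*$ from a rational kernel matrix. They also apply to finding a nearly optimal $P$, because Eq. (5) evaluates $E(P)$ on our instances.

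### 5.1 Two clusters

**Theorem 2.** *For every fixed rational $\rho\ge4$, estimating $E^*$ within some inverse polynomial in $n$ is NP-hard. This holds for one normalized kernel, $k=2$ and $\zeta=0$, with every neighborhood omitting exactly one sample.*

*Proof.* Consider a graph on $D$ vertices with nonempty edge set $\mathcal E$ and clique number $s$. By the Motzkin–Straus theorem [13], the maximum of $Q(x)=3\sum_{ij\in\mathcal E}x_i^2x_j^2$ on the unit sphere is $\frac32(1-1/s)$. The identity

$$3x_i^2x_j^2=\Big(\frac{x_i+x_j}{\sqrt2}\Big)^4+\Big(\frac{x_i-x_j}{\sqrt2}\Big)^4-\frac{x_i^4+x_j^4}2$$

lets us apply Proposition 2 with $M=2|\mathcal E|$. Replace each frame vector by $p$ copies scaled by $p^{-1/2}$. This preserves $\gamma\ge1/N$, and a polynomially large $p$ ensures $N\ge72$ and $288a\le1/(12MD^2)$.

Use Eq. (6) with $\delta=0$. Since $F\le2\gamma$ on the sphere, Proposition 4 gives

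$$0\le\frac2{a\gamma}\max_P\Phi(P)-1-\frac{1-1/s}{4M}\le\frac1{12MD^2}.$$

For distinct values of $s$, the resulting intervals for $\max\Phi$ are separated by at least $a\gamma/(12MD^2)$. This is an inverse polynomial, so by Eq. (10) a sufficiently accurate estimate of $E^*$ determines $s$.

Finally, round the off-diagonal entries of $K$ symmetrically to polynomial precision. Since $K\succeq I/3$ when $\delta=0$, this preserves both the neighborhoods and Eq. (5). It changes $E^*$ by much less than the separation. ∎

### 5.2 The optimal additive error

**Theorem 3.** *For every kernel, threshold, $k$ and $\rho>0$,*

$$E(P_1)\le E^*+2kw^2/\rho .$$

*Conversely, there is an absolute constant $c>0$ such that, for every fixed rational $\rho>0$, estimating $E^*$ within $ckw^2/\rho$ is NP-hard when $k$ is part of the input. Hardness holds for one normalized kernel and $\zeta=0$. One may additionally require either $k\le n^\varepsilon$ for any fixed $\varepsilon>0$ or, if $\rho\ge4$, $w\ge1/2$.*

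*Proof.* i) **The upper bound.** Let $(P^*,J^*)$ be optimal. Put $Z=\rho^{-1}W\odot(I-P^*)$ and $Y=[Z-K]_+$, so that $J^*=K-Z+Y$. Both $Z$ and $Y$ lie between $0$ and $(w/\rho)I$. The definition of $P_1$ and Eq. (1) give

$$E(P_1)-E^*\le\langle W\odot J^*,P^*-P_1\rangle\le\langle W\odot Y,P^*\rangle+\langle W\odot Z,P_1\rangle\le\frac{2kw^2}\rho .$$

ii) **The hard instance.** For some $\varepsilon_0>0$, it is NP-hard to estimate the maximum cut of a cubic graph on $g$ vertices within $\varepsilon_0g$ [17]. Take two disjoint copies of such a graph. Add isolated vertices until there are $N=4^r\le8g$ vertices. Let $A$, $\mathcal E$ and $C$ be the adjacency matrix, edge set and maximum cut of the result. Using opposite cuts in the two copies shows that a bisection attains $C$.

Put $k=N/2$, and choose a polynomially bounded $n\ge\max(N,4N/\rho)$. Let $\Pi_4$ be a $4\times4$ permutation matrix exchanging two disjoint pairs, and put $S=(\mathbf{11}^\top-2\Pi_4)^{\otimes r}$. This symmetric sign matrix has unit diagonal and satisfies $S^2=NI$ and $S\mathbf1=\sqrt N\,\mathbf1$. Extend $S$ to size $n$ by $+1$ on the diagonal and $-1$ elsewhere, and extend $A$ by zeros.

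For any kernel with sign pattern $S$, we have $W=(\mathbf{11}^\top+S)^2/(4n)$. This matrix is block diagonal. It equals $I/n$ on the added samples. On the first $N$ samples, its diagonal and off-diagonal entries are

$$w=\frac{N+\sqrt N}{2n}\le\frac\rho4,\qquad w_0=\frac{N+2\sqrt N}{4n}\in\Big[\frac w2,\frac{2w}3\Big].$$

Put $\alpha=(w^2-w_0^2)/(2\rho)\ge w^2/(4\rho)$. For a small rational constant $0<\nu\le1/20$, define

$$K=I+\frac{\alpha\nu}{w_0}\,S\odot A+\frac{\alpha\nu^3}{n^2}(S-I).$$

This kernel has sign pattern $S$ and satisfies $K\succeq I/2$. By Eq. (5), $-E(P)$ equals, up to a constant,

$$\sum_i\Big(W_{ii}-\frac{W_{ii}^2}\rho\Big)P_{ii}+\sum_{i\ne j}W_{ij}K_{ij}P_{ij}+\frac1{2\rho}\sum_{i,j}W_{ij}^2P_{ij}^2 .$$

Write $e_i=P_{ii}(1-P_{ii})=\sum_{j\ne i}P_{ij}^2$. The first term is at most $k(w-w^2/\rho)$. The last is at most $kw^2/(2\rho)-\alpha\sum_ie_i$. Both bounds are equalities if $P$ is supported on the first $N$ samples. Hence, for an explicit constant $E_1$ and up to an error of at most $\alpha\nu^3$,

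$$E_1-E(P)\le\alpha\,\Psi(P),\qquad\Psi(P)=2\nu\sum_{ij\in\mathcal E}S_{ij}P_{ij}-\sum_ie_i, \tag{22}$$

with equality for such $P$.

iii) **From projectors to cuts.** Split the vertices according to whether $P_{ii}\ge1/2$. For an uncut edge, positive semi-definiteness of $P$ or of $I-P$ gives $|P_{ij}|\le e_i+e_j$. Uncut edges thus contribute at most $6\nu\sum_ie_i$ to $\Psi$ in absolute value. Since $\sum_ie_i\ge2\sum_{ij\text{ cut}}P_{ij}^2$,

$$\Psi(P)\le\sum_{ij\text{ cut}}\big(2\nu|P_{ij}|-2(1-6\nu)P_{ij}^2\big)\le\frac{\nu^2C}{2(1-6\nu)}. \tag{23}$$

iv) **From cuts to projectors.** Take a bisection cutting $C$ edges, and let $X$ be the $k\times k$ block of $\nu S\odot A$ between its sides. Then $\|X\|\le3\nu$ and $\|X\|_F^2=\nu^2C$. The matrix

$$P=\frac12\begin{pmatrix}I+\sqrt{I-XX^\top}&X\\X^\top&I-\sqrt{I-X^\top X}\end{pmatrix},$$

padded with zeros, is a projector of rank $k$ whose diagonal induces the given bisection. Its cut edges contribute $\nu^2C$ to $\Psi$. In terms of the singular values $s_i$ of $X$,

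$$\sum_ie_i\le\sum_i\Big(1-\sqrt{1-s_i^2}\Big)\le\frac{1+9\nu^2}2\,\nu^2C .$$

Bounding the uncut edges as before gives

$$\Psi(P)\ge\nu^2C-(1+6\nu)\sum_ie_i\ge\frac{1-7\nu}2\,\nu^2C. \tag{24}$$

Eq. (22)–(24) show that

$$E_1-E^*=\frac{\alpha\nu^2}2\big(C+\mathcal O(\nu N)\big).$$

An estimate of $E^*$ within $ckw^2/\rho\le2c\alpha N$ thus determines $C$ within $\mathcal O((\nu+c/\nu^2)N)$. Choosing first $\nu$ and then $c$ small enough makes this less than $\varepsilon_0g$, which proves hardness. Taking $n\ge N^{1/\varepsilon}$ gives $k\le n^\varepsilon$. For $\rho\ge4$, taking $n=N$ gives $w>1/2$. ∎

## 6 Discussion and Future Work

Eq. (5) explains the interaction between the two ingredients. Without localization, its quadratic term is the constant $(n-k)/(2\rho)$. Once neighborhoods differ, this term can reward projectors with uneven diagonals. Removing one sample from each neighborhood already makes that reward rich enough to encode quartic optimization.

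Our results concern the worst case and are consistent with the fast convergence observed in [1]. The kernels of Theorem 1 have a nearly multiple second eigenvalue, and the objective changes very little along the trajectory. A stopping rule based on the objective may therefore halt early on them, while the partition is still changing.

Two questions remain open. We do not know whether exponentially many partitions can be visited with a normalized kernel and fixed $\rho$, where our bound is only quasi-polynomial. We also do not know whether the exponent $\sqrt n$ in Theorem 1(a) can be raised to $n$.

## 7 Conclusion

For a single kernel, local alignment and the optimal neighborhood are each solved by one eigendecomposition. Combined in ON-ALK, they give an NP-hard relaxation and an iteration that can visit superpolynomially many two-cluster partitions. When the number of clusters is unrestricted, no polynomial-time algorithm improves the worst-case additive guarantee of the first iteration by more than a constant factor, unless P = NP.
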